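\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A speed-modulated Foreground-Background queue with many phases
and general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A single server with Poisson arrivals works at a positive speed that depends on
the number of jobs present. The speed is constant from $K$ jobs upwards, and the
load at that speed is below 1. Jobs have up to $N$ independent phases, each of
which is the last with positive probability, and earlier phases have preemptive
priority. Marin and Mitrani solved the case of two exponential phases. We solve
the model for every $N$ and arbitrary phase distributions: the joint generating
function of the queues is given by a product of $N$ triangular matrices of order
$K$. When second moments are finite, the holding and energy costs follow from
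$N-1$ scalar roots in $O(N^2K^6)$ arithmetic operations and transform
evaluations. For job sizes with a density, we also find the queue length
distribution under the Least-Attained-Service policy with the same modulation,
in terms of $K(K-1)/2$ linear Volterra equations.
\end{abstract}

\section{Introduction}

A processor can save energy by slowing down when it has few jobs, and it can
reduce delays by favouring jobs that have received little service. The two
devices interact. The order of service affects the number of jobs, that number
sets the speed, and so even the length of a busy period depends on the order of
service. Moreover, low-priority jobs influence high-priority ones merely by
being present. The usual methods for priority queues rely on the absence of
both effects.

Marin and Mitrani \cite{mm} found an exact solution for one such system. A job
has an exponential foreground phase, possibly followed by an exponential
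background phase of lower priority. The speed is $s_n$ when $n<K$ jobs are
present and $s_K$ otherwise. The generating function is expressed through
$(K+1)(K+2)/2$ probabilities, to be found from simultaneous equations. Three
phases are studied in \cite{mm} by simulation and approximation. The
Least-Attained-Service (LAS) policy, which the two-phase rule imitates, is
evaluated there only at constant speed.

With $N$ phases the process has $N$ unbounded coordinates, and the corresponding
set of unknowns has $\binom{K+N}{N}$ members. We show that they are not needed.
Our results, all for a single server with positive speeds and with load below 1
at speed $s_K$, are the following.
\begin{enumerate}
\item For any number of independent, generally distributed phases, each of which
may be the last, the joint generating function is given by a product of $N$
triangular $K\times K$ matrices (Theorem~\ref{main}). These come from a finite
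recursion whose divisors are proved to be non-zero.
\item If second moments are finite, the cost function of \cite{mm} is obtained
from $N-1$ scalar roots in a number of operations that is polynomial in $N$ and
$K$ together (Theorem~\ref{alg}).
\item For job sizes with a density, the distribution of the number of jobs under
speed-modulated LAS is determined exactly (Theorem~\ref{las}).
\end{enumerate}
The multiserver model of \cite{mm} is not considered here.

\subsection{Related literature}

Feedback to queues of lower priority was analysed at constant speed by Schrage
\cite{schr}. Nested busy periods, and Gaver's device of treating a service
together with its interruptions \cite{gav}, are classical, and we use both.
Sleptchenko et al.\ \cite{sle} compute the joint distribution of the M/M/1
preemptive priority queue, at constant speed, by a recursion over any number of
classes.

The queue length generating function under LAS at constant speed is due to
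Pechinkin \cite{pec} and Schassberger \cite{scha}; see also Yashkov \cite{yas}
and the survey \cite{nuy}. From that literature we borrow the use of attained
service as a time parameter. D'Apice et al.\ \cite{dap} treat a generalized LAS
policy with finite buffers.

Queue-dependent speeds have been analysed with general job sizes under Processor
Sharing, by Wierman et al.\ \cite{wie}, and under First-Come-First-Served, by
Abouee-Mehrizi and Baron \cite{abo}. Marin et al.\ \cite{mar} give priority to
the job with the fewest remaining tasks. Elahi et al.\ \cite{ela} consider two
Processor-Sharing levels and scale the speed of the second.

The closest work is \cite{mm}. From it we take the idea of substituting a zero
of the kernel and then comparing Taylor coefficients at the origin. Here that
idea is applied to a matrix equation for busy periods, one phase at a time. We
know of no earlier exact solution of the modulated model with three or more
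phases, with general phase lengths, or under LAS with an infinite buffer.

\subsection{Structure of the paper}

The model is defined in Section 2 and solved in Section 3. Section 4 gives
closed forms for $K\le2$. The LAS policy is the subject of Section 5. Two
numerical examples and some closing remarks occupy Sections 6 and 7. Three
lemmas are proved in the Appendix.

\section{The model}

Arrivals are Poisson with rate $\lambda$. Each job carries independent pairs
$(X_k,I_k)$, $k=1,\ldots,N$, and different jobs are i.i.d. Here $X_k\ge0$ is the
work required in phase $k$. After that phase the job moves on to phase $k+1$ if
$I_k=1$, and leaves if $I_k=0$. The two members of a pair may be dependent.
Writing $q_k=P(I_k=1)$, we assume that $0<q_k<1$ for $k<N$, and $q_N=0$. Put
\[
f_k(\theta)=\E[e^{-\theta X_k};I_k=1],\quad
d_k(\theta)=\E[e^{-\theta X_k};I_k=0],\quad
t_k(\theta)=\E\int_0^{X_k}\!e^{-\theta x}dx ,
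\]
so that $\theta t_k(\theta)=1-f_k(\theta)-d_k(\theta)$.

Jobs in phase $k$ wait in queue $k$, in order of entry. The server attends the
non-empty queue with the lowest index, and interrupted work is resumed. Its
speed is $s_n$ when there are $n$ jobs in total, where $s_n>0$ for $n\ge1$ and
$s_n=s_K$ for $n\ge K\ge1$. The speeds need not be monotone.

Two exponential phases give the single-server model of \cite{mm}. Another
instance is a job of general size that is demoted whenever its attained service
crosses one of $N-1$ thresholds, provided that each of the $N$ resulting size
ranges has positive probability.

Let $Y_k$ be the work that a job actually needs in phases $1,\ldots,k$, and let
$J_k=I_1\cdots I_k$, with $Y_0=0$ and $J_0=1$. While $n\ge1$ jobs are present,
arrivals occur at rate $a_n=\lambda/s_n$ per unit of work done. Write $a=a_K$,
$a^*=\max_n a_n$ and $\rho_k=a\E Y_k$. We assume throughout that
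\begin{equation}\label{erg}
\rho=\rho_N<1 .
\end{equation}
It will be seen that a steady state then exists. In it, let $n_k$ be the size of
queue $k$, $L_k=\E n_k$, $L=\sum_kL_k$, and let $p_n$ be the probability that
there are $n$ jobs. The cost function of \cite{mm}, with idling speed $s_0$, is
\begin{equation}\label{cost}
C=c_1L+c_2\Big[\sum_{n<K}p_ns_n^\alpha+s_K^\alpha\Big(1-\sum_{n<K}p_n\Big)\Big].
\end{equation}

\section{Exact solution}

Below, $z$, $w$ and $z_k$ lie in the closed unit disc, and $[w^r]$ extracts a
Taylor coefficient at 0.

Suppose that an arrival finds $b$ jobs, all in phases beyond $k$. It starts a
\emph{$k$-period from $b$}, which lasts until queues $1,\ldots,k$ are empty
again. The $b$ old jobs are not served meanwhile, so the law of the period
depends on the past only through $b$. The jobs that enter queue $k+1$ during the
period are its \emph{survivors}. A 0-period consists of a single arrival, which
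survives. Let $g_k(b,r)$ be the probability of $r$ survivors, and
\[
g_{k,b}(z)=\sum_{r\ge0}g_k(b,r)z^r .
\]

If $b\ge K-1$, the speed stays at $s_K$. Measured in work, the $k$-period is then
an M/G/1 busy period with arrival rate $a$ and service time $Y_k$. By the
standard branching argument \cite{tak}, $g_{k,b}=u_k$ for these $b$, where
\begin{equation}\label{u}
u_k(w)=\E\big[e^{-\sigma_k(w)Y_k}w^{J_k}\big],\qquad
\sigma_k(w)=a\,(1-u_k(w)).
\end{equation}
As a function of $u_k$, the right-hand side is a contraction of the unit disc
with constant $\rho_k$, so the root is unique. Also
$u_k'(1)=\E J_k/(1-\rho_k)$. Hence, at speed $s_K$, the mean number of jobs that
join queue $k$ during one phase-$k$ service, interruptions included, is
\begin{equation}\label{eta}
\eta_k=a\,\E X_k\,u_{k-1}'(1)=\frac{\rho_k-\rho_{k-1}}{1-\rho_{k-1}}<1 .
\end{equation}

At the other speeds the server may be overloaded. The following lemma, proved in
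the Appendix, shows that this does no harm.

\begin{lemma}\label{fin}
The mean number of arrivals in a $k$-period from $b$, and the mean number of
phase-$k$ services in it, are bounded in $b$.
\end{lemma}

The system regenerates when an arrival finds it empty. A cycle is an $N$-period
from 0 followed by an exponential idle time. By Wald's identity its mean length
is $1/\lambda$ times its mean number of arrivals, which is finite. So a limiting
distribution exists \cite[Ch.~VI]{asm}. Poisson arrivals see time averages
\cite{wol}, and exactly one arrival per cycle finds the system empty. Therefore,
for any set $B$ of states,
\begin{equation}\label{pasta}
P\big((n_1,\ldots,n_N)\in B\big)=p_0\,
\E[\text{number of arrivals in a cycle that find }B].
\end{equation}

\subsection{Reduction to matrices of order $K$}

Let $\mathcal V$ be the space of sequences $\varphi(0),\varphi(1),\ldots$ that
are constant from index $K-1$ on. We identify them with column vectors indexed
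by $0,\ldots,K-1$. Take power series $\beta_b(z)=\sum_r\beta(b,r)z^r$ with
absolutely summable coefficients, such that $\beta_b=\beta_{K-1}$ for $b\ge K-1$.
The operator
\begin{equation}\label{op}
\varphi\ \longmapsto\ \Big(\sum_{r\ge0}\beta(b,r)z^r\varphi(b+r)\Big)_{b\ge0}
\end{equation}
maps $\mathcal V$ into itself. Denote its matrix by $\langle\beta_b\rangle(z)$.
That matrix is upper triangular. Its $(b,n)$ entry is $\beta(b,n-b)z^{n-b}$ for
$b\le n\le K-2$, and its last column makes row $b$ add up to $\beta_b(z)$.
Composing two kernels $b\to b+r$ corresponds to multiplying their matrices.

Let $S$ be the matrix of the shift $(S\varphi)(b)=\varphi(b+1)$, let
$A=\mathrm{diag}(a_1,\ldots,a_K)$, and define
\begin{equation}\label{GW}
G_k(z)=\langle g_{k,b}\rangle(z),\qquad
W_k(z)=\big\langle a_{b+1}(1-g_{k-1,b+1})\big\rangle(z).
\end{equation}
In particular, $G_0(z)=zS$ and $G_N(z)=I$.

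Follow one phase-$k$ service, using the work given to it as a clock. When $m$
other jobs are present, it is interrupted at rate $a_{m+1}$ by a $(k-1)$-period
from $m+1$, whose survivors join queue $k$. Thus $m$ is a Markov jump process
with bounded rates, and its generator has the matrix $-W_k(z)$. It follows that
\[
F_k(z)=\E[e^{-X_kW_k(z)};I_k=1],\qquad D_k(z)=\E[e^{-X_kW_k(z)};I_k=0]
\]
describe the growth of $m$ during a service that ends in a transfer or in a
departure, respectively. The work done at each value of $m$ is described by
\[
T_k(z)=\E\int_0^{X_k}e^{-xW_k(z)}dx .
\]

These matrices have finite expressions. The diagonal of $W_k(z)$ consists of
\[
\omega_b=a_{b+1}[1-g_{k-1}(b+1,0)]\quad(b\le K-2),\qquad
\omega_{K-1}=\sigma_{k-1}(z).
\]
The first $K-1$ entries are positive constants, since the job that starts a
$(k-1)$-period may survive it. Newton's interpolation formula for a matrix
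function \cite[Ch.~1]{hig}, applied to $e^{-xW_k}$ and averaged, gives
\begin{equation}\label{newton}
F_k(z)=\sum_{i=0}^{K-1}f_k[\omega_0,\ldots,\omega_i]
\prod_{l<i}(W_k(z)-\omega_lI).
\end{equation}
The brackets denote divided differences, with derivatives at repeated points.
Replacing $f_k$ by $d_k$ or $t_k$ gives $D_k$ or $T_k$.

\subsection{The kernel equation}

Observe a $k$-period from $b$ at the end of its initial $(k-1)$-period, and then
at each phase-$k$ completion. Let $j$ be the number of survivors so far, and $r$
the size of queue $k$. The pair $(j,r)$ starts at $(0,r)$ with probability
$g_{k-1}(b,r)$ and stops at $(j,0)$ with probability $g_k(b,j)$. Whenever
$r\ge1$, a fresh service begins in the presence of $m=b+j+r-1$ other jobs.
Define a matrix $\Phi_k(z,w)$ on $\mathcal V$ by
\[
(\Phi_k(z,w)\varphi)(b)=\E\sum_{\text{services}}w^jz^{r-1}\varphi(m).
\]
By Lemma~\ref{fin}, it is bounded and continuous in $(z,w)$.

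Now consider the quantity $w^jz^r\varphi(b+j+r)$. At the start of a service it
equals $w^jz^{r-1}(zS\varphi)(m)$. If $i$ jobs join queue $k$ during that
service, it becomes $w^{j+1}z^{r-1+i}\varphi(m+i+1)$ after a transfer, and
$w^jz^{r-1+i}\varphi(m+i)$ after a departure. Its conditional mean at the end of
the service is therefore
\[
w^jz^{r-1}\big(wF_k(z)S\varphi+D_k(z)\varphi\big)(m).
\]
Add up the decrements over all services. They are bounded and their number has
finite mean, so expectations may be taken term by term. The result is
\begin{equation}\label{ker}
\Phi_k(z,w)\,\Delta_k(z,w)=G_{k-1}(z)-G_k(w),
\end{equation}
where
\begin{equation}\label{Delta}
\Delta_k(z,w)=\big(zI-wF_k(z)\big)S-D_k(z).
\end{equation}

The matrix $\Delta_k$ is upper triangular. Its first $K-1$ diagonal entries are
the constants $-d_k(\omega_b)$, which are non-zero because $q_k<1$. The last is
\[
\delta_k(z,w)=z-wf_k(\sigma_{k-1}(z))-d_k(\sigma_{k-1}(z)).
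\]
As a series in $z$, the function $z-\delta_k(z,w)$ has coefficients dominated by
a probability distribution with mean $\eta_k<1$. It is thus a contraction of the
disc, and $\delta_k$ has exactly one zero there. That zero is
\begin{equation}\label{y}
y_k(w)=wf_k(\sigma_k(w))+d_k(\sigma_k(w)).
\end{equation}
Indeed, independence of the phases gives
\[
\E\big[e^{-\theta Y_k}w^{J_k}\big]=
\E\big[e^{-\theta Y_{k-1}}(wf_k(\theta)+d_k(\theta))^{J_{k-1}}\big].
\]
Take $\theta=\sigma_k(w)$. By uniqueness in (\ref{u}),
\begin{equation}\label{sig}
u_{k-1}(y_k(w))=u_k(w),\qquad \sigma_{k-1}(y_k(w))=\sigma_k(w),
\end{equation}
and hence $\delta_k(y_k(w),w)=0$.

Back substitution now yields a unique $\psi_k(w)\in\mathcal V$ such that
\begin{equation}\label{psi}
\Delta_k(y_k(w),w)\,\psi_k(w)=0,\qquad \psi_{k,n}(w)=1\quad(n\ge K-1).
\end{equation}
Put $v_k(w)=G_{k-1}(y_k(w))\psi_k(w)$. Both vectors are known once the functions
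$g_{k-1,b}$ are known. For $k<N$ they are analytic in $|w|<1$, where
$|y_k(w)|<1$. Set $z=y_k(w)$ in (\ref{ker}) and multiply by $\psi_k(w)$. This
removes $\Phi_k$ and leaves $G_k(w)\psi_k(w)=v_k(w)$, that is,
\begin{equation}\label{row}
\sum_{r\ge0}g_k(b,r)\,w^r\,\psi_{k,b+r}(w)=v_{k,b}(w).
\end{equation}
This one equation determines all of row $b$, thanks to the next lemma (also
proved in the Appendix).

\begin{lemma}\label{pos}
For all $k$ and $n$, we have $\psi_{k,n}(0)>0$.
\end{lemma}

Comparing coefficients of $w^r$ in (\ref{row}), for $r=0,\ldots,K-1-b$, we get
\begin{equation}\label{rec1}
g_k(b,r)=\frac{1}{\psi_{k,b+r}(0)}
\Big([w^r]v_{k,b}-\sum_{i<r}g_k(b,i)\,[w^{r-i}]\psi_{k,b+i}\Big).
\end{equation}
Since $\psi_{k,n}=1$ for $n\ge K-1$, the whole generating function follows:
\begin{equation}\label{rec2}
g_{k,b}(w)=v_{k,b}(w)-\sum_{r=0}^{K-2-b}g_k(b,r)\,w^r\,[\psi_{k,b+r}(w)-1].
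\end{equation}

\subsection{The steady-state distribution}

\begin{theorem}\label{main}
In the model of Section 2, with $\rho<1$, let $G_0(z)=zS$ and $G_N=I$. Let
$G_1,\ldots,G_{N-1}$ be computed in turn from (\ref{rec1}) and (\ref{rec2}),
starting with $g_{0,b}(z)=z$. Define
\begin{equation}\label{R}
R_k(z,w)=I+z\,[G_{k-1}(z)-G_k(w)]\,\Delta_k(z,w)^{-1}\,T_k(z)AS
\end{equation}
for $z\neq y_k(w)$, and by continuity at $z=y_k(w)$. Then, for every
$\varphi\in\mathcal V$,
\begin{multline}\label{prod}
\E\big[z_1^{n_1}\cdots z_N^{n_N}\varphi(n_1+\cdots+n_N)\big]\\
=p_0\,\big(R_N(z_N,1)R_{N-1}(z_{N-1},z_N)\cdots R_1(z_1,z_2)\,\varphi\big)(0).
\end{multline}
The choice $\varphi\equiv1$ gives the joint generating function, and setting all
$z_k=1$ then gives $p_0$.
\end{theorem}

\begin{proof}
The recursion for $G_k$ has been established above. Every arrival in a
$k$-period from $b$ belongs to exactly one of the $(k-1)$-periods contained in
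it. Give such a subperiod the weight $z^rw^j\varphi(n)$ if its first job finds
$r$ jobs in queue $k$, $j$ survivors of the $k$-period, and $n$ jobs in all.

The initial subperiod has weight $\varphi(b)$. Each of the others interrupts a
phase-$k$ service. Suppose that the service began in state $(j,r)$ with $m$ other
jobs, and that $i$ jobs have joined queue $k$ since. Interruptions then occur at
rate $a_{m+i+1}$ and have weight $w^jz^{r+i}\varphi(m+i+1)$. So this service
contributes $w^jz^{r}(T_k(z)AS\varphi)(m)$ on average. The mean total weight is
therefore component $b$ of $(I+z\Phi_kT_kAS)\varphi$. By (\ref{ker}), this
continuous matrix is $R_k(z,w)$.

Let $V_k(b)$ be the mean sum of
$z_1^{n_1}\cdots z_k^{n_k}z_{k+1}^{\,j}\varphi(n)$ over the arrivals in a
$k$-period from $b$. Here $n_1,\ldots,n_k$, $j$ and $n$ are the values found by
the arrival, and $z_{N+1}=1$. Then $V_k\in\mathcal V$ and $V_0=\varphi$. During a
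subperiod, $j$ does not change, and $n_k$ equals its initial value plus the
subperiod's own survivors so far. Conditioning on the past at the start of each
subperiod gives $V_k=R_k(z_k,z_{k+1})V_{k-1}$. Finally, by (\ref{pasta}), the
left-hand side of (\ref{prod}) is $p_0V_N(0)$. \qed
\end{proof}

It remains to count the work needed to evaluate (\ref{cost}). An
\emph{operation} is an exact arithmetic operation, a comparison, or an evaluation
of $f_k$, $d_k$ or one of their derivatives at a real point.

\begin{theorem}\label{alg}
Suppose in addition that $\E X_k^2<\infty$ for all $k$. Then $L<\infty$. Given
the roots $u_1(0),\ldots,u_{N-1}(0)$ of (\ref{u}), the quantities
$p_0,\ldots,p_{K-1}$ and $L_1,\ldots,L_N$ can be computed in $O(N^2K^6)$
operations.
\end{theorem}

\begin{proof}
The computation has three steps.

1. \emph{The numbers $g_k(b,r)$ with $b+r\le K-1$.} Take $k=1,\ldots,N-1$ in
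turn, and work with series in $w$ modulo $w^K$. A product costs $O(K^2)$ and a
composition $O(K^3)$. Since $\sigma_k(0)>0$, the transforms are analytic there.
The series $\sigma=\sigma_k(w)$ is found from (\ref{u}) one coefficient at a
time, with a divisor of at least $1-\rho_k$, at cost $O(NK^4)$. Put
\begin{equation}\label{chain}
w_k=w,\qquad w_{j-1}=w_jf_j(\sigma)+d_j(\sigma)\quad(j=k,\ldots,1).
\end{equation}
By (\ref{sig}), $w_{j-1}=y_j(w_j)$ and $\sigma_j(w_j)=\sigma$ for every $j$.

Start with $g_{0,b}(w_0)=w_0$, and let $j=1,\ldots,k$. The series
$g_{j-1,b}(w_{j-1})$ and the numbers already stored determine $G_{j-1}$ and $W_j$
at $w_{j-1}$. Formula (\ref{newton}) gives $F_j$ and $D_j$ with $O(K)$ matrix
products, at cost $O(K^6)$. Only its last divided difference depends on $\sigma$,
and its Taylor coefficients in $\sigma$ are divided differences with the point
$\sigma_k(0)$ repeated. Next come $\psi_j(w_j)$ and $v_j(w_j)$. If $j<k$, then
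(\ref{rec2}) gives $g_{j,b}(w_j)$. If $j=k$, then (\ref{rec1}) gives the new
numbers. There are $O(N^2)$ pairs $(j,k)$.

2. \emph{Expansions at 1.} On $[0,\infty)$, the functions $f_k$ and $d_k$ have two
continuous derivatives and $t_k$ has one. By the implicit function theorem,
$\sigma_k$ and $y_k$ have two on $[0,1]$. Induction with (\ref{newton}),
(\ref{psi}) and (\ref{rec2}) shows the same for $G_k$, $F_k$ and $D_k$, while
$T_k$ has one. These formulas give the expansions at 1 to those orders, at cost
$O(K^4)$ for each $k$.

3. \emph{The product.} Solve (\ref{ker}) for $\Phi_k(z,1)$ column by column, and
likewise for $\Phi_k(1,w)$ when $k<N$. Only the last divisor vanishes at 1. Its
zero is simple, since $\partial_z\delta_k(1,1)=1-\eta_k$ and
$\delta_k(1,w)=q_k(1-w)$. The numerator vanishes too, because $\Phi_k$ is
bounded. Step 2 therefore gives $R_k(1,1)$ and the required first partial
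derivatives, which are finite. Differentiating (\ref{prod}) gives each $L_k$.
Taking $\varphi$ to be an indicator gives $p_n$ for $n\le K-2$. To include
$p_{K-1}$, run the algorithm with $K+1$ in place of $K$. \qed
\end{proof}

\section{Special cases}

When $K=1$ the matrices are scalars. With $\sigma=\sigma_{k-1}(z)$,
\[
R_k(z,w)=1+az\,t_k(\sigma)\,
\frac{u_{k-1}(z)-u_k(w)}{z-wf_k(\sigma)-d_k(\sigma)} .
\]
For $N=1$, (\ref{prod}) is then the Pollaczek--Khinchin formula.

The experiments in \cite{mm} suggest that $K=2$ captures most of the benefit of
modulation. In that case the energy cost has a short expression for every $N$.
Let $\kappa=s_2/s_1$. The first row of $W_k(z)$ has diagonal entry
$\theta_k=\kappa\sigma_{k-1}(0)$ and sum $\kappa\sigma_{k-1}(z)$. From
(\ref{newton}) and (\ref{psi}), with $\sigma=\sigma_k(w)$,
\[
\psi_{k,0}(w)=1+(1-\kappa)\,\sigma\,
\frac{wf_k[\theta_k,\sigma]+d_k[\theta_k,\sigma]}{d_k(\theta_k)} .
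\]
Put $x_k=g_k(0,0)-g_{k-1}(0,0)$. Equation (\ref{rec2}) reads
\[
g_{k,0}(w)=g_{k-1,0}(y_k(w))-x_k[\psi_{k,0}(w)-1].
\]
Iterate this along the points (\ref{chain}) that start from $w_k=0$. We obtain a
triangular system for the $x_j$:
\begin{equation}\label{two}
\sum_{j=1}^kx_j\,\psi_{j,0}(w_j)=u_k(0),\qquad k=1,\ldots,N.
\end{equation}

By (\ref{ker}), the top left entry of $\Phi_k$ is $x_k/d_k(\theta_k)$. At
$z=w=0$, both $\Phi_k$ and $T_k$ are diagonal. Setting all $z_k=z$ in
(\ref{prod}) and taking the coefficient of $z$ gives the first of the equations
\begin{equation}\label{p01}
\frac{p_1}{p_0}=a_1\sum_{k=1}^Nx_k\frac{t_k(\theta_k)}{d_k(\theta_k)},\qquad
p_0+\Big(1-\frac1\kappa\Big)p_1=1-\rho .
\end{equation}
The second says that work is done at the rate at which it arrives. Together they
determine the energy term of (\ref{cost}).

\section{The LAS policy}

Now let the speed $s_n$ be shared equally by the jobs with the least attained
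service. The job size $X$ has a density, and $\rho=a\E X<1$. Write
$Q(t)=P(X>t)$, $x^*=\sup\{t:Q(t)>0\}$, and let $h=-Q'/Q$ be the hazard rate.

For $x<x^*$, an \emph{$x$-period from $b$} starts with an arrival that finds $b$
jobs, all with attained service at least $x$. It ends when every new job has
either left or attained service $x$. Those that remain are its survivors. Let
$g_x(b,r)$ be the probability of $r$ survivors, and $g_b(x,w)$ its generating
function. As in (\ref{u}), for $b\ge K-1$ we have $g_b(x,w)=u(x,w)$, the unique
root in the unit disc of
\begin{equation}\label{ux}
u=\E\big[e^{-a(1-u)\min(X,x)}w^{1(X>x)}\big].
\end{equation}

Consider an instant of an $x$-period at which all its $r$ current jobs have the
same attained service $t$. Given the past, their sizes are independent and
distributed as $X$ conditioned on $X>t$. Raising $t$ by $dt$ takes $r\,dt$ units
of work. An arrival at such an instant starts a $t$-period from $b+r$, whose
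survivors then join the group. Hence the size $r(t)$ of the group is a Markov
jump process in $t$, with $r(0)=1$ and rates
\begin{equation}\label{rates}
r\to r-1:\ \ r\,h(t),\qquad r\to r+i:\ \ r\,a_{b+r}\,g_t(b+r,i).
\end{equation}
For fixed $t$, $r(t)$ is almost surely the number of survivors of the $t$-period
begun by the first job, so it has the law $g_t(b,\cdot)$. The Appendix contains a
proof of the following analogue of Lemma~\ref{fin}.

\begin{lemma}\label{finx}
The mean number of arrivals in an $x$-period from $b$ is bounded in $b$ and $x$.
\end{lemma}

For given $x$ and $w$, put $\sigma=a(1-u(x,w))$ and define, for $0\le t\le x$,
\begin{align}
y(t)&=\E\big[e^{-\sigma(\min(X,x)-t)}w^{1(X>x)}\,\big|\,X>t\big],\label{yt}\\
H_{b,r}(x,t,w)&=r\,y(t)^r\,\big[\sigma-a_{b+r}\big(1-g_{b+r}(t,y(t))\big)\big].
\label{H}
\end{align}
The curve $y(t)$ takes the place of the points (\ref{chain}). For $r\ge1$, the
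function $H_{b,r}$ involves $g_n$ only with $n>b$.

\begin{theorem}\label{las}
Let $X$ have a density, let the speeds be as in Section 2, and let $\rho<1$. For
$b=K-2,\ldots,0$,
\begin{equation}\label{vol}
g_b(x,w)=u(x,w)+\sum_{r=1}^{K-1-b}\int_0^xH_{b,r}(x,t,w)\,g_t(b,r)\,dt .
\end{equation}
The coefficients of $w,\ldots,w^{K-1-b}$ in (\ref{vol}) form a linear Volterra
system for $g_x(b,1),\ldots,g_x(b,K-1-b)$. It has a unique bounded solution,
given by its Neumann series.

Define $\xi(x,z)=\exp\big(az\int_0^x\partial_zu(t,z)\,dt\big)$, put $\xi_b=\xi$
for $b\ge K-1$, and for $b=K-2,\ldots,0$ let
\begin{multline}\label{xi}
\xi_b(x,z)=1+\int_0^x\Big[az\,\partial_zg_b(t,z)\,\xi(t,z)\\
+\sum_{r=1}^{K-1-b}r\,g_t(b,r)\,z^r
\big(a_{b+r}\xi_{b+r}(t,z)-a\xi(t,z)\big)\Big]dt .
\end{multline}
Then the number of jobs under LAS has a limiting distribution, and
\begin{equation}\label{Plas}
\sum_{n\ge0}p_nz^n=\lim_{x\uparrow x^*}\frac{\xi_0(x,z)}{\xi_0(x,1)} .
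\end{equation}
\end{theorem}

\begin{proof}
We have $|y(t)|\le1$, $y(0)=u(x,w)$ and $y(x)=w$. The function $y$ is absolutely
continuous, and differentiating $Q(t)y(t)$ gives $y'=(\sigma+h)y-h$ almost
everywhere. Splitting on the event $X>t$ shows that
\[
\E\big[e^{-\sigma\min(X,t)}y(t)^{1(X>t)}\big]=u(x,w).
\]
By uniqueness in (\ref{ux}), $u(t,y(t))=u(x,w)$. Therefore $H_{b,r}=0$ whenever
$b+r\ge K$.

By (\ref{rates}), the drift of $y(t)^{r(t)}$ in state $r$ is
\[
ry^{r-1}y'+rh\,(y^{r-1}-y^r)+ra_{b+r}\,y^r\big(g_{b+r}(t,y)-1\big)
=H_{b,r}(x,t,w).
\]
Dynkin's formula applies on $[0,x]$, because $y^{r}$ is bounded, $\E r(t)$ is
bounded by Lemma~\ref{finx}, and $h$ is integrable there. It gives (\ref{vol}).

For $r<K$, the function $H_{b,r}$ is analytic in $|w|<1$ and bounded by $4Ka^*$.
By Cauchy's estimate, its Taylor coefficients obey the same bound. The $l$th
power of the Volterra operator thus has supremum norm at most
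$(4K^2a^*x)^l/l!$ on $[0,x]$. This proves convergence and uniqueness.

Next, let $\tilde\xi_b(x,z)$ be the mean sum of $z^{n-b}$ over the arrivals in an
$x$-period from $b$, where $n$ is the number of jobs found. It is bounded, by
Lemma~\ref{finx}. The first arrival contributes 1. Every other arrival lies in
exactly one of the $t$-periods counted in (\ref{rates}). Hence
\[
\tilde\xi_b(x,z)=1+\int_0^x\sum_{r\ge1}
r\,a_{b+r}\,g_t(b,r)\,z^r\,\tilde\xi_{b+r}(t,z)\,dt .
\]
For $b\ge K-1$ these functions coincide, and the equation has the unique solution
$\xi$. For smaller $b$, adding and subtracting $a\xi$ in the terms with $b+r<K$
turns it into (\ref{xi}). So $\tilde\xi_b=\xi_b$.

Finally, let $x\uparrow x^*$ with $b=0$. The number of arrivals in the $x$-period
increases and has bounded mean, so it is eventually constant almost surely. These
finitely many jobs have sizes below $x^*$. Once $x$ exceeds all of them, the
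$x$-period is the whole busy period. The regenerative argument leading to
(\ref{pasta}) now applies, and dominated convergence gives (\ref{Plas}). \qed
\end{proof}

For $K=1$, (\ref{Plas}) is the known formula of \cite{pec,scha}. For $K=2$ there
is one scalar equation to solve, and $H_{0,1}=(1-s_2/s_1)\,\sigma\,y(t)$.

\section{Numerical examples}

We evaluate (\ref{prod}) for two sets of exponential phases taken from \cite{mm}.
In example A, $\lambda=2.5$, the phase rates are $(5,1)$, and $q_1=0.1$. In
example B, $\lambda=1.6$, the rates are $(5,3,3)$, and $(q_1,q_2)=(0.6,0.8)$. We
take $K=2$, $s_0=0$, $s_2=1$, $c_1=1$, $c_2=20$ and $\alpha=2$. The roots are
$u_1(0)\approx0.8292$ in A, and $u_1(0)\approx0.3293$, $u_2(0)\approx0.4138$
in B.

\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{cccccc}
\hline
Example & $s_1$ & $p_0$ & $p_1$ & $L$ & $C$\\ \hline
A & 1   & 0.2500 & 0.2219 & 2.30  & 17.30\\
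A & 0.6 & 0.1519 & 0.2451 & 2.63  & 16.45\\
B & 1   & 0.1040 & 0.0833 & 11.74 & 29.66\\
B & 0.6 & 0.0690 & 0.0875 & 12.17 & 29.67\\ \hline
\end{tabular}
\end{center}

The costs in A agree with the curve plotted for $K=2$ in \cite{mm}. Example B is
the three-phase system for which the two-phase approximation of \cite{mm} is
poor: at constant speed it gives $L\approx8.4$. The last row lies outside the
earlier solution. It shows that, at this load, the energy saved by taking
$s_1=0.6$ is cancelled by the extra holding cost.

\section{Conclusions}

The speed-modulated Foreground-Background queue remains exactly solvable with any
number of generally distributed phases. The reason is that all survivors of a
busy period enter the same queue. Each level of priority therefore passes only a
job count to the next, and matrices of order $K$ suffice whatever the value of
$N$. The same idea, with attained service in place of the phase, solves the LAS
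model.

Our proofs require speeds that are positive and eventually constant. They also
require $q_k<1$ in the phase model, and a density under LAS. It would be useful
to have comparable formulas for speeds that grow without bound, and for several
servers with general phase lengths.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{fin}.}
A 0-period has one arrival. Suppose that every $(k-1)$-period has at most $M$
arrivals on average, and consider the size $r$ of queue $k$ at the observation
instants of Section 3.2. Its initial mean is at most $M$. A service is
interrupted at most $a^*\E X_k$ times on average, so it brings at most
$M'=Ma^*\E X_k$ jobs to queue $k$ on average. If $r\ge K$, that mean is $\eta_k$.
The drift of $r$ per service is therefore at most
\[
-(1-\eta_k)+M'\,1(r<K).
\]

From any state with $1\le r<K$, the next $r$ services are uninterrupted with
probability at least $\varepsilon=(\E e^{-a^*X_k})^K>0$, and then the period
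ends. So the mean number of services begun with $r<K$ is at most
$K/\varepsilon$. Let $\tau$ be the total number of services. Sum the drift over
the first $\min(\tau,l)$ of them, use $r\ge0$, and let $l\to\infty$. This gives
\[
\E\tau\le\frac{M+M'K/\varepsilon}{1-\eta_k}.
\]
The mean number of arrivals in the $k$-period is at most $M+M'\E\tau$. Neither
bound depends on $b$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{pos}.}
Let $\beta(m,i)$ be the probability that a phase-$k$ service, begun with $m$
other jobs, brings $i$ jobs to queue $k$ and ends in a departure. Then
$D_k(z)=\langle\beta_m\rangle(z)$, $\sum_i\beta(m,i)\le1$ and
$\beta(m,0)\ge d_k(a^*)>0$. Put $y=y_k(0)=d_k(\sigma_k(0))\in(0,1]$ and
$\zeta_n=y^n\psi_{k,n}(0)$. At $w=0$, equation (\ref{psi}) becomes
\[
\zeta_{m+1}=\sum_{i\ge0}\beta(m,i)\,\zeta_{m+i}.
\]
For $n\ge K-1$, the sequence $\zeta_n=y^n$ is positive and non-increasing. If it
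has these properties for $n\ge m+1$, then
\[
\beta(m,0)\,\zeta_m\ \ge\ \zeta_{m+1}\Big(1-\sum_{i\ge1}\beta(m,i)\Big)
\ \ge\ \beta(m,0)\,\zeta_{m+1}.
\]
Hence $\zeta_m\ge\zeta_{m+1}>0$, and downward induction completes the proof. \qed

\medskip\noindent{\bf Proof of Lemma \ref{finx}.}
For $b\ge K-1$ the mean is at most $1/(1-\rho)$. Suppose that $M$ is a bound for
all periods from $n>b$. Whether a job belongs to such a $t$-period is decided
before it arrives, independently of its size. So the period has at most $MQ(t)$
survivors on average. By (\ref{rates}), in a period from $b$ the drift of $r(t)$
is at most $r(t)[a^*MQ(t)-h(t)]$. Let $\tau_l$ be the value of $t$ at the $l$th
interruption of the group. Stopped at $\tau_l$, the process
\[
\frac{r(t)}{Q(t)}\exp\Big(-a^*M\int_0^tQ(s)\,ds\Big)
\]
is a non-negative supermartingale that starts at 1. Since $\int_0^\infty Q=\E X$,
\[
\E[r(t);\,t<\tau_l]\le e^{a^*M\E X}Q(t).
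\]
Interruptions occur at rate at most $a^*r(t)$. Integrating over $t$ and letting
$l\to\infty$, their mean number is at most $a^*\E X\,e^{a^*M\E X}$. In
particular, the process does not explode. The period from $b$ thus has at most
$1+Ma^*\E X\,e^{a^*M\E X}$ arrivals on average, for every $x$. Downward induction
on $b$ finishes the proof. \qed

\end{document}
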